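# Condensation of Sub-Optimal Transport onto an Optimal Plan

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sub-Optimal Transport (SOT) model is the Gibbs measure of a linear cost on weighted bipartite graphs with prescribed node strengths. Its passage from dense to sparse graphs has been described as a smooth crossover. We determine rigorously, at every temperature, the limiting order parameter of the fully constrained model. We assume two layers of $n$ nodes, strengths that are bounded above and below and have limiting distributions, and independent costs on $[0,1]$ with a bounded density behaving like $\rho_0c^{d-1}$ at zero, where $d\ge1$. A typical graph is the sum of a diffuse part and a condensate. Up to a vanishing fraction of the mass, the condensate is the optimal transport plan for the excess of the strengths over two thresholds. For equal strengths it carries the fraction $(1-\beta^*/\beta)_+$ of the mass, where $\beta^*=\rho_0n\log n$ if $d=1$ and $\beta^*=n\,\mathbb E[1/C]$ if $d>1$. In this case there is a true phase transition, the constraints of the canonical ensemble stop concentrating at $\beta^*$, and for $d>1$ the free energy is not analytic. For unequal strengths we characterize the condensed fraction by mean-field equations, which we solve explicitly when $d=1$.

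## 1. Introduction

Random optimization problems are best understood at zero temperature. For the assignment problem, the replica prediction of Mézard and Parisi [3] was proved by Aldous [4], and Wästlund [5] treated costs with a power-law density at zero. Aldous also proved *asymptotic essential uniqueness*: for exponential costs, nearly optimal assignments share almost all their edges with the optimal one (see [6] for related notions). The free energy of the Gibbs measure on permutations was recently computed by Shkrob [7].

Transport plans are continuous variables, and at the opposite extreme, where cost is ignored, they form a uniformly random matrix with given margins. Such matrices are well approximated by matrices with independent entries [8]. Lyu and Mukherjee [9] developed this approximation for *tame* margins, for which the expected entries are comparable to each other. Outside that range a few entries can become very large [10], and condensation can break ensemble equivalence in weighted networks [11]. The mechanism is the saturation of a chemical potential, familiar from the Bose gas and the zero-range process [12]. Likewise, continuum transport plans regularized by a divergence of linear growth can have a singular part [13].

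The SOT model of Buffa et al. [2] joins these two extremes through an inverse temperature $\beta$. Its order parameter is the share of the mass carried by the maximum spanning tree. Piombo, Buffa, Mazzilli and Patelli [1] reduced the model, by a mean-field argument, to one with a single constraint. They found an analytic free energy for uniform costs and concluded that the dense-to-sparse transition is a crossover. That argument does not give the order parameter, and it does not say which sparse graph emerges.

This work answers both questions for independent costs and bounded strengths, under the assumptions stated in Section 2. The diffuse part of the graph can absorb only a limited amount of mass at each node. The rest condenses, and it is routed optimally, although the temperature is positive. For equal strengths the condensate appears at a sharp critical point and sits on the optimal assignment. Unlike the condensates of [10–12], it is spread over order $n$ edges, which are selected by a global optimization over the disorder.

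Section 2 states the results. Section 3 solves the mean-field equations, and Section 4 derives them from the full model. To identify the condensate we need essential uniqueness for arbitrary bounded strengths that are known only approximately. This is proved in Appendix A.

## 2. The SOT model, its two ensembles and the condensation theorem

Each layer has $n$ nodes, called rows $i$ and columns $j$. Edges are written $e=(i,j)$. For a matrix $X$, let $\partial X$ be the vector of its $2n$ row and column sums, let $X(F)=\sum_{e\in F}X_e$, and let $\|X\|_1=\sum_e|X_e|$. We make two assumptions.

**(C)** The costs $C_{ij}$ are independent copies of a variable $C$ with a bounded density $\rho$ on $[0,1]$. As $c\downarrow0$, $\rho(c)\sim\rho_0c^{d-1}$, with fixed $d\ge1$ and $\rho_0>0$.

**(S)** The strengths $s_i,\sigma_j\in[1/K,K]$ are deterministic, and $\sum_i s_i=\sum_j\sigma_j=n$. Their empirical laws converge to the laws of random variables $S$ and $\Sigma$.

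Uniform costs have $d=1$. The density $\rho(c)\propto c^\eta$ considered in [1] has $d=1+\eta$. We say that the strengths are *equal* if they are all $1$.

For $\beta>0$, the **microcanonical ensemble** is the law
$$
Z(\beta)^{-1}e^{-\beta\langle C,W\rangle}\,dW\qquad\text{on}\qquad\{W\ge0:\partial W=(s,\sigma)\},
$$
where $dW$ is Lebesgue measure on this polytope. Let $\hat W$ maximize $\sum_e\log W_e-\beta\langle C,W\rangle$ on the polytope. There are Lagrange multipliers $u_i,v_j$ such that
$$
\hat W_{ij}=\frac1{\beta r_{ij}},\qquad r_{ij}=C_{ij}+u_i+v_j>0. \tag{1}
$$
The **canonical ensemble** of [1,2] has independent exponential entries with means $\hat W_e$.

The relevant scale of $\beta$ is
$$
\beta^*=\rho_0\,n\log n\quad(d=1),\qquad\qquad\beta^*=n\,\mathbb E[1/C]\quad(d>1).
$$

Given $m\in[0,1]$, choose thresholds $x_n,y_n\ge0$ with
$$
\sum_i(s_i-x_n)_+=\sum_j(\sigma_j-y_n)_+=mn.
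$$
Let $X^{(m)}$ be the plan of minimal cost with the **excess strengths** $(s_i-x_n)_+$ and $(\sigma_j-y_n)_+$. Almost surely it is unique, and its support is a forest.

**Theorem 1 (condensation).** *Assume (C) and (S), and let $\beta/\beta^*\to\tau\in[0,\infty]$. There is a deterministic $m=m(\tau)\in[0,1]$, with $m(0)=0$ and $m(\infty)=1$, such that the following holds. Let $W$ be either a microcanonical sample or the canonical mean $\hat W$. For every fixed $L$,*
$$
\frac1n\max_{|F|\le Ln}\ \sum_{e\in F}\big|W_e-X^{(m)}_e\big|\longrightarrow0\quad\text{in probability}. \tag{2}
$$
*In particular, the share of the mass on the maximum spanning tree of $W$ converges to $m$.*

Thus $W-X^{(m)}$ is diffuse: no set of $O(n)$ edges carries a positive fraction of it.

To describe $m$, define an interval $\mathcal I$ and a kernel $k$ on $\mathcal I^2$:

- For $d=1$, let $\mathcal I=[0,1]$ and $k(x,y)=1-\max(x,y)$.
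- For $d>1$, let $\mathcal I=[0,\infty]$ and $k(x,y)=g(x+y)$, where $g(x)=\mathbb E[(C+x)^{-1}]/\mathbb E[C^{-1}]$.

In both cases $k$ is continuous, nonnegative and nonincreasing in each argument, with $k(0,0)=1$. For $0<\tau<\infty$, the **mean-field equations** ask for independent pairs $(S,U)$ and $(\Sigma,V)$, with $U,V\in\mathcal I$, such that almost surely
$$
\begin{aligned}
R&:=S-\tau^{-1}\mathbb E_Vk(U,V)\ge0, &&R=0\ \text{ if }U>0,\\
R'&:=\Sigma-\tau^{-1}\mathbb E_Uk(U,V)\ge0, &&R'=0\ \text{ if }V>0.
\end{aligned}\tag{3}
$$
Here $\mathbb E_V$ averages over $V$ only.

For $y\in(0,1]$, let $p(y)=\mathbb P(S>x)$, where $x$ solves $\mathbb E(S-x)_+=y$. Define $q(y)$ in the same way from $\Sigma$, and put
$$
J(m)=\int_m^1\frac{dy}{p(y)\,q(y)}\in[0,\infty].
$$

**Theorem 2 (order parameter).** *Assume (C) and (S), and let $0<\tau<\infty$. The equations (3) have a solution, and every solution satisfies $\mathbb ER=\mathbb ER'=m(\tau)$. Moreover:*

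1. *For equal strengths, $m=(1-1/\tau)_+$ and $X^{(m)}=m\Pi$, where $\Pi$ is the permutation matrix of the optimal assignment.*
2. *For $d=1$, $m=0$ if $\tau J(0)\le1$. Otherwise $m$ is the solution of $J(m)=1/\tau$.*
3. *In all cases $m\ge1-1/\tau$. If $S$ or $\Sigma$ has an atom of mass $q_0>0$ at the top of its support, then $m=0$ for $\tau<q_0/K$, so $m$ is not analytic on $(0,\infty)$.*

Some condition is needed in item 3. If $d=1$ and $S,\Sigma$ are uniform on an interval, then $J(0)=\infty$, and there is a condensate at every $\tau>0$.

**Corollary 3.** *Assume (C) and equal strengths. The following limits hold in probability.*

1. *Let $d>1$ and $b_c=\mathbb E[1/C]$. Let $\lambda(b)\ge0$ solve $\mathbb E[(C+\lambda)^{-1}]=\min(b,b_c)$. For $b>0$,*
$$
\frac1{n^2}\log\frac{Z(bn)}{Z(0)}\longrightarrow\int_0^b\Big(\lambda(x)-\frac1x\Big)dx .
$$
*The limit is not analytic at $b_c$.*
2. *If $\beta/\beta^*\to\tau\in(0,\infty)$, a canonical sample $\tilde W$ satisfies*
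$$
\frac1n\sum_i\Big|\sum_j\tilde W_{ij}-1\Big|\longrightarrow\frac2e\Big(1-\frac1\tau\Big)_+ .
$$

**Relation to the mean-field theory of [1].** In our normalization the mean weight per edge is $\bar\omega=1/n$. For uniform costs, the analytic free energy of [1] describes fixed $\beta\bar\omega$. That whole regime has $\tau=0$ and lies in the dense phase. With equal strengths, condensation starts at $\beta\bar\omega\sim\log n$, a point that moves only like $\log\log n$ on a logarithmic axis. For $\rho(c)\propto c^\eta$ with fixed $\eta>0$, it starts at the finite value $\beta\bar\omega=1+1/\eta$. Beyond this value the saddle-point equation of [1] has no nonnegative solution.

## 3. Solution of the mean-field equations

Take any solution of (3). In this section $m$ denotes $\mathbb ER=\mathbb ER'=1-\tau^{-1}\mathbb Ek(U,V)$. We show that it does not depend on the solution. The existence of a solution, and the identification of $m$ with the constant of Theorem 1, are proved in Section 4.

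### 3.1 Thresholds

Put $s_c=\tau^{-1}\mathbb Ek(0,V)$ and $\sigma_c=\tau^{-1}\mathbb Ek(U,0)$. If $U=0$, then $R=S-s_c\ge0$. If $U>0$, then $R=0$, and $S\le s_c$ by monotonicity of $k$. The same holds for columns, so
$$
R=(S-s_c)_+,\qquad R'=(\Sigma-\sigma_c)_+. \tag{4}
$$

Since $k\le1$, we have $m\ge1-1/\tau$. Suppose that $m>0$ and that $\Sigma$ has an atom of mass $q_0$ at the top of its support. By (4), $R'>0$ on this atom, so $V=0$ there. Hence $K>s_c\ge q_0/\tau$. This gives item 3 of Theorem 2.

### 3.2 Costs with positive density at zero

Let $d=1$. Write $\tilde U=1-U$ and $\tilde V=1-V$. For $x\in[0,1]$ set
$$
G(x)=\mathbb P(\tilde U>x),\qquad H(x)=\mathbb P(\tilde V>x),\qquad \alpha(x)=\frac1\tau\int_0^xH .
$$
The first line of (3) says that $S\ge\alpha(\tilde U)$, with equality when $\tilde U<1$. Therefore $\min(S,\alpha(x))=\alpha(\min(\tilde U,x))$, and
$$
M(x):=\mathbb E(S-\alpha(x))_+=1-\frac1\tau\int_0^xGH .
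$$
The columns give the same function $M$. We have $M(0)=1$ and $M(1)=m$.

Suppose that $x<1$ and $M(x)>0$. The inequality $S>\alpha(x)$ implies $\tilde U>x$, so $G(x)>0$. Similarly $H(x)>0$. Since $H$ is right-continuous, $\alpha(x')>\alpha(x)$ for all $x'>x$. Hence, conversely, $\tilde U>x$ implies $S>\alpha(x)$. It follows that $G(x)=p(M(x))$, and in the same way $H(x)=q(M(x))$.

Thus $M'=-p(M)q(M)/\tau$ almost everywhere on $\{M>0\}$. The function $M$ is locally bi-Lipschitz there, and a change of variables gives $J(M(x))=x/\tau$.

If $m>0$, then $J(m)=1/\tau<J(0)$. If $m=0$, then $J(0)=x_0/\tau\le1/\tau$, where $x_0$ is the first zero of $M$. This determines $m$ and gives item 2. For equal strengths $p=q=1$, so $m=(1-1/\tau)_+$.

### 3.3 Costs with vanishing density at zero

Let $d>1$. If $U>0$, then $\tau/K\le\tau S\le g(U)$. Hence $U$ is bounded, and so is $V$.

Take two solutions, indexed by $1$ and $2$. Couple them through a common $S$ and an independent common $\Sigma$, and write $T_a=U_a+V_a$. By (3),
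$$
\mathbb E\big[(g(T_1)-g(T_2))(T_1-T_2)\big]=\tau\,\mathbb E\big[R_2U_1+R_1U_2+R_2'V_1+R_1'V_2\big]\ge0 .
$$
Since $g$ is strictly decreasing, $T_1=T_2$ almost surely. So $m$ is unique.

For equal strengths, $U=V=\lambda/2$ with $g(\lambda)=\min(\tau,1)$ is a solution, and again $m=(1-1/\tau)_+$. For every $d\ge1$, the excess strengths then all equal $m$, so $X^{(m)}=m\Pi$ by Birkhoff's theorem. This gives item 1.

## 4. Analysis of the full model

The letters $A$ and $c$ denote positive constants depending only on $\rho$ and $K$, and "whp" means with probability tending to one. For random quantities, $o(\cdot)$ is meant in probability.

### 4.1 From soft to hard constraints

Put $Y_e=W_e/\hat W_e$. By (1), $\sum_eY_e-\beta\langle C,W\rangle$ is constant on the polytope. So, given the costs, a microcanonical $Y$ has density proportional to $e^{-\sum y_e}$ on the nonnegative part of an affine subspace $\mathcal H$. This subspace contains $\mathbf 1$ and has codimension $N=2n-1$.

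The next lemma is a transference estimate in the spirit of [8,9], with no tameness assumption.

**Lemma 4.** *If $|t_e|\le1/2$ for all $e$, then*
$$
\mathbb E\Big[\exp\sum_et_e(Y_e-1)\ \Big|\ C\Big]\le\exp\Big(An+\sum_et_e^2\Big).
$$

*Proof.* Let $P$ be the orthogonal projection onto the $N$-dimensional space normal to $\mathcal H$. Let $f_t$ be the density of the image under $P$ of a vector of independent exponentials with rates $1-t_e$. It is log-concave, hence continuous at the interior point $P\mathbf 1$ of its support. Integration over $\mathcal H$ gives
$$
\mathbb E\big[e^{\sum t_eY_e}\mid C\big]=\frac{f_t(P\mathbf 1)}{f_0(P\mathbf 1)}\prod_e\frac1{1-t_e}.
$$

We use a theorem of Rudelson and Vershynin [14, Theorem 1.1]. If independent real variables have densities bounded by $a$, then any $N$-dimensional orthogonal projection of the vector they form has density at most $(A_0a)^N$, with $A_0$ absolute. Thus $f_t(P\mathbf 1)\le(3A_0/2)^N$.

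The density $f_0$ has mean $P\mathbf 1$ and identity covariance. Jensen's inequality and the Gaussian bound on entropy give
$$
\log f_0(P\mathbf 1)\ge\int f_0\log f_0\ge-\tfrac N2\log(2\pi e).
$$
Finally, $e^{-t}/(1-t)\le e^{t^2}$ for $|t|\le1/2$. ∎

**Lemma 5.** *Let the edge sets $D,E$ and the numbers $\varphi_e\in[0,1]$ be functions of the costs. Suppose that $\hat W_e\le w$ on $D$, where $w=o(1/\log n)$ is deterministic. Then:*

*(a) $\|\partial(\varphi\,(W-\hat W)1_D)\|_1=o(n)$, the product being entrywise;*

*(b) $\max\{W(F):F\subset D,\ |F|\le Ln\}=o(n)$ for every fixed $L$;*

*(c) $\sum_{e\in E}Y_e\le A(|E|+n)$ whp.*

*Proof.* Let $\mathcal T$ be a finite family of vectors as in Lemma 4, determined by the costs. By Markov's inequality, whp
$$
\sum t_e(Y_e-1)\le\sum t_e^2+An+\log|\mathcal T|\qquad\text{for all }t\in\mathcal T.
$$
For (a), take $t_{ij}=\pm\varphi_{ij}\hat W_{ij}1_D/\sqrt w$, with one sign for each row. Then $\sum t_e^2\le n$, so the row errors sum to at most $An\sqrt w$. The columns are treated in the same way.

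For (b), take all $t=\frac121_F$. This gives $W(F)\le A(L+1)\,wn\log n$. For (c), take $t=\frac121_E$. ∎

Lemma 5 is immediate for $W=\hat W$. The rest of the proof of Theorem 1 therefore covers both choices of $W$.

### 4.2 The dense regime

Let $\tau=0$. Put $w=(\log n)^{-2}$ and $E=\{e:\hat W_e>w\}$. We claim that $\hat W(E)=o(n)$.

Suppose that $\hat W(E)\ge\delta n$. On $E$ we have $u_i+v_j\le1/(\beta w)$. Let $x$ be a median of $u_i$ under the measure $\hat W1_E$. The sets
$$
I=\{i:u_i\le x\},\qquad I'=\{j:v_j\le1/(\beta w)-x\}
$$
each carry at least half of this measure. So each has at least $\delta n/(2K)$ elements, and by (1)
$$
n\ge\sum_{e\in I\times I'}\frac1{\beta C_e+1/w}.
$$

For fixed $I,I'$ the summands are independent, lie in $[0,1]$, and have a common mean $\mu_n$. If $\beta$ were $\tau'\beta^*$ with $\tau'>0$, then $n\mu_n$ would tend to $1/\tau'$. By monotonicity in $\beta$, we get $n\mu_n\to\infty$. Chernoff's inequality bounds the probability of the last display by $\exp(-c\delta^2n^2\mu_n)$. A union bound over at most $4^n$ pairs $(I,I')$ proves the claim.

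Apply Lemma 5(a) to $D=E^c$. Since $W$ and $\hat W$ have the same total mass, $W(E)=o(n)$. Lemma 5(b) now gives (2) with $m=0$.

### 4.3 The diffuse part

From now on $\tau>0$. Put
$$
\ell=\log\log n,\qquad t_0=\ell\,n^{-1/d},\qquad t=\ell^2n^{-1/d},\qquad h=\lceil n\ell^{-1/4}\rceil .
$$

**Almost all multipliers are almost nonnegative.** Whp any $h$ rows and any $h$ columns are joined by an edge of cost at most $t_0$. Indeed, the failure probability is at most $4^n\exp(-ch^2\ell^d/n)\to0$.

Since $r>0$, the $h$-th smallest $u_i$ and the $h$-th smallest $v_j$ therefore have sum at least $-t_0$. Add a constant to $u$ and subtract it from $v$ so that these two numbers are equal. Call a node *regular* if its multiplier is at least $-t_0/2$. All but $2h$ nodes are regular.

Split the edges into three sets:

- $E_0$: the edges with an irregular endpoint;
- $E_1$: the other edges with $C_e\le t$;
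- $E_2$: the other edges with $C_e>t$.

Then $W(E_0)\le2Kh=o(n)$. Whp $|E_1|\le A\ell^{2d}n$, so Lemma 5(c) gives
$$
\sum_{e\in E_1}Y_e\le A\ell^{2d}n. \tag{5}
$$
Writing $x^+=\max(x,0)$, on $E_2$ we have
$$
1-\frac1\ell\le\frac{r_{ij}}{C_{ij}+u_i^++v_j^+}\le1. \tag{6}
$$
In particular $\hat W_e\le w:=2/(\beta t)$ on $E_2$. Because $\tau>0$, we have $w=o(1/\log n)$. So Lemma 5 applies with $D=E_2$.

**A law of large numbers, uniform in the multipliers.** Let $\varphi(c)=1$ or $\varphi(c)=c$, and define
$$
G_\varphi(x)=\mathbb E\,\frac{\varphi(C)1_{\{C>t\}}}{C+x}.
$$
We claim that
$$
\sum_i\Big|\sum_{j:(i,j)\in E_2}\varphi(C_{ij})W_{ij}-\frac1\beta\sum_jG_\varphi(u_i^++v_j^+)\Big|=o(n), \tag{7}
$$
and likewise for columns.

Let $M^z_{ij}=\varphi(C_{ij})1_{\{C_{ij}>t\}}e^{-zC_{ij}}$, and let $\|M\|_\square=\max|\sum x_iy_jM_{ij}|$ over $|x_i|,|y_j|\le1$. The entries of $M^z$ are at most $e^{-zt}$ and have second moment at most $Ae^{-2zt}/z$. Bernstein's inequality and a union bound over sign vectors give
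$$
\mathbb E\|M^z-\mathbb EM^z\|_\square\le A\big(n^{3/2}z^{-1/2}+n\big)e^{-zt}.
$$
Now use
$$
\frac1{C+x+y}=\int_0^\infty e^{-zC}e^{-zx}e^{-zy}\,dz .
$$
It shows that the supremum, over all nonnegative vectors $x,y$, of the $\square$-norm of the matrix
$$
\frac{\varphi(C_{ij})1_{\{C_{ij}>t\}}}{C_{ij}+x_i+y_j}-G_\varphi(x_i+y_j)
$$
has expectation at most $A(n^{3/2}t^{-1/2}+n/t)$. This is $o(n\beta)$, both for $d=1$ and for $d>1$.

By (6) and Lemma 5(a), we obtain (7) with both sums restricted to regular nodes. The irregular nodes contribute $o(n)$, because $nG_1(0)/\beta=O(1)$. This proves (7).

**The kernel.** We define $U_i\in\mathcal I$ from $u_i$, and $V_j$ from $v_j$ by the same formula.

For $d>1$, let $U_i=(u_i-t)^+$.

For $d=1$, let $[x]=\min(1,\max(x,t))$ and $U_i=1-\log[u_i]/\log t$. In this case $\int_t^1|\rho(c)-\rho_0|\,dc/c=o(\log n)$, so uniformly in $x\ge0$,
$$
G_1(x)=\rho_0\log\frac{1+x}{t+x}+o(\log n)=\rho_0\log\frac1{[x]}+o(\log n).
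$$
Also $\log(1/t)\sim\log n$, and $[u^++v^+]$ is within a factor $2$ of $\max([u],[v])$.

In both cases $U_i>0$ exactly when $u_i>t$. Uniformly in $i$ and $j$,
$$
\frac n{\beta^*}G_1(u_i^++v_j^+)=k(U_i,V_j)+o(1). \tag{8}
$$

**The mass left for cheap edges.** Let $W^1=W1_{E_1}$, and let $a_i'$ be its row sums. By (7), (8) and $W(E_0)=o(n)$,
$$
\sum_i\Big|a_i'-s_i+\frac1{\tau n}\sum_jk(U_i,V_j)\Big|=o(n). \tag{9}
$$
If $u_i>t$, every edge of $E_1$ at row $i$ has $r_e\ge t/2$, and hence $\hat W_e\le w$. By (5),
$$
\sum_{i:U_i>0}a_i'\le Aw\ell^{2d}n=o(n). \tag{10}
$$
The same two estimates hold for columns. We claim that
$$
\|\partial W^1-\partial X^{(m)}\|_1=o(n). \tag{11}
$$

For $\tau=\infty$ and $m=1$, this is (9). Let $\tau<\infty$. By passing to almost surely convergent subsequences, we may treat (9) and (10) as deterministic statements. By compactness, we may further assume that the empirical laws of $(s_i,U_i)$ and $(\sigma_j,V_j)$ converge, to the laws of some $(S,U)$ and $(\Sigma,V)$.

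Since $k$ is uniformly continuous, (9) and $a_i'\ge0$ give $R\ge0$. Then (10) gives $\mathbb E[R\min(U,1)]=0$. The same holds for $R'$. So the limit solves (3), which proves that a solution exists. By Section 3, $\mathbb ER$ has the same value $m$ for all subsequences.

By (4) and (9), $\sum_i|a_i'-(s_i-s_c)_+|=o(n)$. The function $(s-x)_+$ is monotone in $x$, so
$$
\sum_i\big|(s_i-s_c)_+-(s_i-x_n)_+\big|=\Big|\sum_i(s_i-s_c)_+-mn\Big|=o(n).
$$
The columns are treated in the same way, and (11) follows.

### 4.4 The condensate

Let $X\ge0$ be any matrix with $\partial X=\partial W^1$. Since $r\ge0$, (5) gives
$$
\langle C,W^1-X\rangle=\langle r,W^1-X\rangle\le\langle r,W^1\rangle=\frac1\beta\sum_{e\in E_1}Y_e\le\frac{A\ell^{2d}n}\beta=o(n^{1-1/d}). \tag{12}
$$
So $W^1$ is nearly optimal for its own strengths. We combine this with the following result, proved in Appendix A.

**Proposition 6 (essential uniqueness).** *Assume (C). Let $a\in[0,K]^{2n}$ be deterministic strengths with the same total on both layers, and let $X^*$ be their optimal plan. Call $X\ge0$ $\epsilon$-optimal if $\|\partial X-a\|_1\le\epsilon n$ and its cost is within $\epsilon n^{1-1/d}$ of the minimum among plans with strengths $\partial X$. There is $B=B(d)$ such that, for all sufficiently small $\delta>0$,*
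$$
\limsup_{n\to\infty}\ \mathbb P\big(\text{some $\delta^B$-optimal $X$ has }\|X-X^*\|_1>3\delta n\big)\le\delta .
$$

Take $a=\partial X^{(m)}$. By (11) and (12), $W^1$ is $\epsilon$-optimal whp for every fixed $\epsilon>0$. Hence $\|W^1-X^{(m)}\|_1=o(n)$. For any edge set $F$,
$$
\sum_{e\in F}|W_e-X^{(m)}_e|\le\|W^1-X^{(m)}\|_1+W(E_0)+W(F\cap E_2).
$$
Lemma 5(b) now gives (2).

By (2), every spanning tree carries mass at most $mn+o(n)$. A spanning tree containing the support of $X^{(m)}$ carries at least $mn-o(n)$. This completes the proofs of Theorems 1 and 2. ∎

### 4.5 Thermodynamic observables

We now prove Corollary 3.

**Free energy.** Let $d>1$ and $\beta=bn$. The sets $E_0$ and $E_1$ contribute $o(n)$ to the cost. Apply (7) with $\varphi(c)=c$. By Section 3.3, every subsequential limit has $U+V=\lambda(b)$. Therefore
$$
\frac1n\langle C,W\rangle\longrightarrow\frac1b\,\mathbb E\frac C{C+\lambda(b)}=\frac1b-\lambda(b).
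$$
The left side lies in $[0,1]$, and its Gibbs average is $-\frac{d}{db}\,n^{-2}\log Z(bn)$. Bounded convergence gives the stated limit. It is not analytic at $b_c$, because $\lambda>0$ below $b_c$ and $\lambda=0$ above it.

**Fluctuations of the constraints.** Write $\tilde W_e=\hat W_e\mathcal E_e$, with independent standard exponentials $\mathcal E_e$. At most $Ln$ entries of $\hat W$ exceed $1/L$. By (2), those outside the support of $\Pi$ have total mass $o(n)$. Letting $L\to\infty$ shows that $\sum\hat W_e^2=o(n)$ outside that support. By Cauchy–Schwarz, these entries contribute $o(n)$ to the sum of the absolute row errors.

On the support of $\Pi$ we have $\sum|\hat W_e-m|=o(n)$. Since $\mathbb E|\mathcal E_e-1|=2/e$, the law of large numbers finishes the proof. ∎

## 5. Conclusion

Under (C) and (S), the sparse component of a sub-optimal transport graph is asymptotically an optimal plan. The temperature decides how much mass each node contributes to it, and the costs decide how that mass is routed. For equal strengths the dense-to-sparse transition is a true phase transition. Above it, the canonical ensemble still has the correct mean structure, but its samples violate the constraints at order one.

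We have not treated correlated costs, unbounded strengths, cost densities that diverge at zero, or the critical window around $\beta^*$.

## Appendix A. Proof of Proposition 6

We compare every nearly optimal plan with the optimum of an auxiliary program. A large discrepancy forces long paths in the optimal basis of that program. Long paths would make it cheap to change many individual weights, which is unlikely.

The proof uses three known devices: bounding dual variables by expansion [15], conditioning on the optimal basis [16], and an isolation argument in the spirit of [17]. We do not optimize $B$.

Notation is local to this appendix. Let $M$ be the total strength of one layer. If $M<\delta n$, every $\epsilon$-optimal $X$ has $\|X-X^*\|_1\le2M+\epsilon n$, and there is nothing to prove. So assume $M\ge\delta n$. Set
$$
\xi=n^{1/d}C,\quad \epsilon=\delta^B,\quad y=\delta^{-3},\quad \Theta=\delta^{-4},\quad\gamma=\delta^{4d},\quad h=\frac\delta{20},\quad\Lambda=\lceil\epsilon^{-2/5}\rceil .
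$$
We first take $B$ large in terms of $d$, then $\delta$ small, then $n\to\infty$. For large $n$, the density of $\xi_e$ at $t\in(0,5\Theta]$ lies between $\rho_0t^{d-1}/(2n)$ and $2\rho_0t^{d-1}/n$.

### A.1 Bounded potentials

Let $\Gamma$ be the graph of edges with $\xi_e\le y$. Each edge belongs to it with probability at least $p=cy/n$. Whp the following two properties hold.

**(E1)** If $I$ lies in one layer and $|I|\ge\epsilon n/K$, its neighbours in $\Gamma$ have total strength at least $\min(4K|I|,M/5)$.

**(E2)** Any $\delta n/(10K)$ rows and any $\delta n/(10K)$ columns are joined by an edge of $\Gamma$.

For (E1), let $|I|=\nu\in[\epsilon n/K,1/p]$. The strength of the neighbours is a sum of independent variables in $[0,K]$, with mean at least $M\nu p/2$. It is below $M\nu p/4$ with probability at most $\exp(-c\delta^{-2}\nu)$. For small $\delta$, a union bound over at most $(eK/\epsilon)^\nu$ sets applies, and $M\nu p/4\ge4K\nu$. A larger set contains a subset of size $\lfloor1/p\rfloor$, for which $M\nu p/4\ge M/5$. For (E2), the failure probability is at most $4^n\exp(-cn/\delta)$.

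Assume (E1) and (E2), and let $X$ be $\epsilon$-optimal. Linear programming duality gives node potentials $\pi$ such that
$$
r_{ij}:=\xi_{ij}+\pi_i-\pi_j\ge0,\qquad\langle r,X\rangle\le\epsilon n .
$$
We claim that, after a shift of $\pi$, the nodes with $|\pi_x|>\Theta$ have total strength at most $8\epsilon n$. We call these nodes *bad*.

Let $R(t)$ and $R'(t)$ be the total strengths of the rows and of the columns with potential at most $t$. The edges with $r_e>1$ carry $X$-mass at most $\epsilon n$, and the other edges have $\pi_i\le\pi_j+1$. Hence
$$
R(t+1)\ge R'(t)-2\epsilon n. \tag{13}
$$
Edges of $\Gamma$ have $\pi_j\le\pi_i+y$. If $R(t)\ge\epsilon n$, then (E1) gives $R'(t+y)\ge\min(4R(t),M/5)$. With (13), this yields
$$
R(t+y+1)\ge\min(2R(t),M/10).
$$

Let $t_-$ be the least $t$ with $R(t)\ge\epsilon n$, and let $b=(y+1)\lceil\log_2(K/\epsilon)\rceil$. Iterating gives $R(t_-+b)\ge M/10$.

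Symmetrically, let $t_+$ be the greatest $t$ such that the columns with potential at least $t$ have strength at least $\epsilon n$. Then the columns with potential at least $t_+-b$ have strength at least $M/10$. By (E2),
$$
t_+-t_-\le2b+y\le\Theta-1 .
$$
By (13), the nodes with potential below $t_--1$ have strength at most $4\epsilon n$. By symmetry, so do the nodes with potential above $t_++1$. Shifting $t_-$ to $0$ proves the claim.

### A.2 An auxiliary program

Give each node an independent price $\theta_x$. With probability $1-\epsilon$ it is uniform on $[\Theta,2\Theta]$, and otherwise it is uniform on $[-2\Theta,2\Theta]$. Consider the program
$$
\text{minimize }\ \langle\xi,X\rangle+\langle\theta,z\rangle\qquad\text{subject to }\ \partial X+z=a,\quad X\ge0,\quad z\ge0. \tag{14}
$$
We call the $z_x$ *slacks*. Let $(X^\circ,z^\circ)$ be the almost surely unique optimum. The *excess* of a feasible point is its cost minus the optimal cost.

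Given an $\epsilon$-optimal $X$, put $X'_{ij}=\omega_i\omega_jX_{ij}$. Here $\omega_x=0$ at bad nodes, and $\omega_x=\min(1,a_x/(\partial X)_x)$ at the other nodes, with $\omega_x=1$ if $(\partial X)_x=0$. Let $z'=a-\partial X'$. Then $(X',z')$ is feasible for (14), and
$$
\|X-X'\|_1\le9\epsilon n,\qquad\|z'\|_1\le19\epsilon n. \tag{15}
$$

Let $X''$ be $X^\circ$ with the edges at bad nodes deleted. Then $\|a-\partial X''\|_1\le\|z^\circ\|_1+16\epsilon n$. Since $r\ge0$, and $|\pi|\le\Theta$ at nodes that are not bad,
$$
\langle\xi,X'-X^\circ\rangle\le\langle\xi,X'-X''\rangle\le\epsilon n+\Theta\big(35\epsilon n+\|z^\circ\|_1\big).
$$
Whp at most $3\epsilon n$ prices are below $\Theta$, so $\langle\theta,z^\circ\rangle\ge\Theta\|z^\circ\|_1-9K\Theta\epsilon n$. Also $\langle\theta,z'\rangle\le38\Theta\epsilon n$. Therefore
$$
(X',z')\ \text{ has excess at most }A\Theta\epsilon n. \tag{16}
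$$

**The optimal basis.** A basis of (14) is a spanning forest with one root in each component. The roots are the nodes whose slack is basic. A basis determines dual variables $\phi_x$ and reduced costs
$$
\bar\xi_{ij}=\xi_{ij}-\phi_i-\phi_j,\qquad\bar\theta_x=\theta_x-\phi_x,
$$
which vanish on the basic variables.

To handle degeneracy, fix a deterministic positive vector $\tilde a$ for which all bases are nondegenerate. Take it so close to $a$ that every basis feasible for $\tilde a$ is feasible for $a$. Almost surely, exactly one basis $T$ is feasible for $\tilde a$ and has positive nonbasic reduced costs. Its basic solution for $a$ is $(X^\circ,z^\circ)$. The excess of a feasible point $(X,z)$ equals $\langle\bar\xi,X\rangle+\langle\bar\theta,z\rangle$.

We have $\phi_x\le\theta_x\le2\Theta$. Each node is a root or lies on an edge of $T$, so also $\phi_x\ge-2\Theta$. In particular, edges of $T$ have $\xi_e\le4\Theta$.

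Let $\mathcal G$ be generated by $T$ and the basic costs. It determines $\phi$ and $X^\circ$. For a basis $T_0$ feasible for $\tilde a$, the event $T=T_0$ says that each nonbasic cost exceeds a threshold determined by the basic costs. So, given $\mathcal G$, the nonbasic costs are independent, each conditioned to exceed its threshold. The density bounds give
$$
\mathbb P(\bar\xi_e\le t\mid\mathcal G)\le A\Theta^{d-1}t/n\qquad\text{for }e\notin T,\ 0<t\le1, \tag{17}
$$
$$
\mathbb P(\bar\xi_{ij}\le\gamma\mid\mathcal G)\ge c\gamma^d/n\ \ \text{ if }\phi_i+\phi_j\ge-\gamma/2,\qquad\quad\mathbb P(\bar\theta_x\le\gamma\mid\mathcal G)\ge\frac{\epsilon\gamma}{4\Theta}. \tag{18}
$$
The bounds (18) also hold, trivially, for basic variables.

### A.3 A distant plan forces long paths

Call a directed path in $T$ *open* if each of its steps from a column to a row uses an edge with $X^\circ_e\ge h$. Let $\mathcal O\in\mathcal G$ be the event that $T$ contains at least $N_0=\lceil\delta n/(24K\Lambda)\rceil$ node-disjoint open paths, each with $3\Lambda$ nodes.

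We show that, outside an event of vanishing probability, the existence of an $\epsilon$-optimal $X$ with $\|X'-X^\circ\|_1\ge\delta n$ implies $\mathcal O$.

By (17), whp at most $A\Theta^{d-1}\sqrt\epsilon\,n$ nonbasic edges have $\bar\xi_e\le\sqrt\epsilon$. Each has $X'_e\le K$. By (16), the other nonbasic edges carry $X'$-mass at most $A\Theta\sqrt\epsilon\,n$. Thus the numbers
$$
q_x=z'_x+\sum_{e\ni x,\ e\notin T}X'_e
$$
satisfy $\sum_xq_x\le\zeta n$, where $\zeta=A\Theta^d\sqrt\epsilon$.

For a nonroot node $x$, let $e(x)$ be the edge to its parent. Let $D_x$ be the set of its descendants, including $x$, and let $Q(x)=\sum_{x'\in D_x}q_{x'}$. Put $\chi=1$ on rows and $\chi=-1$ on columns. Summing the constraints over $D_x$ with these signs gives
$$
f(x):=\chi(x)\,(X'-X^\circ)_{e(x)}=-\sum_{x'\in D_x}\chi(x')q_{x'} .
$$
Hence $|f(x)|\le Q(x)$, and $|f(x)-f(x')|\le Q(x)-Q(x')$ for $x'\in D_x$.

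Nonbasic edges contribute at most $\zeta n\le\delta n/2$ to $\|X'-X^\circ\|_1$. Edges of $T$ with $|f|<2h$ contribute at most $\delta n/5$. Since $|f|\le K$, at least $\delta n/(4K)$ nodes have $|f|\ge2h$.

Define the *level* of a nonroot node $x$ as $\lfloor Q(x)/h\rfloor$. It is at least the sum of the levels of the children of $x$. So a node of positive level has at most one child of the same level. The nodes of positive level therefore split into maximal descending chains of constant level.

If $x$ has level $\nu\ge1$, then $D_x$ meets at most $2\nu-1$ chains. This follows by induction on the size of $D_x$:

- If $x$ has no child of positive level, there is one chain.
- If $x$ has a child of level $\nu$, the count is the same as for that child.
- If $x$ has exactly one child of positive level, and that level is lower, the count is at most $(2\nu-3)+1$.
- If $x$ has $s\ge2$ children of positive level, the count is at most $(2\nu-s)+1$.

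In total there are at most $2\zeta n/h$ chains.

Along a chain, $f$ varies by less than $h$. If the chain contains a node with $|f|\ge2h$, then $f$ has constant sign on it and $|f|\ge h$ throughout. Direct the chain towards the root if $f>0$, and away from the root otherwise. Each step from a column to a row then has $X'_e-X^\circ_e\le-h$, so the chain is open.

Cut these chains into paths with $3\Lambda$ nodes. At most $6\Lambda\zeta n/h$ nodes are lost. Since $\Lambda\zeta\le A\Theta^d\epsilon^{1/10}$, this is at most $\delta n/(8K)$ when $B$ is large. Hence $\mathcal O$ holds.

### A.4 Long paths are unlikely

Call an edge $e$ *soft* if $\xi_e\le4\Theta$ and some feasible point of (14) has $|X_e-X^\circ_e|=h/2$ and excess at most $3\gamma h$.

**There are few soft edges.** Fix all costs and prices except $\xi_e=t$, and let $\psi(t)$ be the optimal value of (14). This function is concave on $\mathbb R$, and $\psi'(t)=X_e^\circ\in[0,K]$ for almost every $t$.

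Suppose that $e$ is soft at $t$, with $X_e=X^\circ_e+h/2$. Then
$$
\psi(t-12\gamma)\le\psi(t)-12\gamma\big(\psi'(t)+h/4\big),
$$
and concavity gives $\psi'(t-12\gamma)\ge\psi'(t)+h/4$. The opposite sign is symmetric. In either case
$$
\psi'(t-12\gamma)-\psi'(t+12\gamma)\ge h/4 .
$$
The left side is nonnegative for all $t$, and its integral is at most $24\gamma K$. So the set of $t$ at which $e$ is soft has measure at most $96\gamma K/h$. Summing over edges,
$$
\mathbb E\,\#\{\text{soft edges}\}\le A\Theta^{d-1}\gamma n/h\le A\delta^3n. \tag{19}
$$

**On $\mathcal O$ there are many soft edges.** Condition on $\mathcal G$ and fix $N_0$ paths as in the definition of $\mathcal O$. Call the first and last thirds of these paths *segments*.

Divide $[-2\Theta,2\Theta]$ into $\kappa\le9\Theta/\gamma$ intervals of length at most $\gamma/2$, and put $l=\lfloor\Lambda/(5\kappa)\rfloor$. Split each segment into $\lfloor\Lambda/2\rfloor$ pairs of consecutive nodes. Each pair has one row and one column. There are $2l$ pairs whose rows have their $\phi$-values in a common interval. Call this interval the *type* of the segment.

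The columns of the first $l$ of these pairs are the *entrances* of the segment. The rows of the last $l$ are its *exits*. Every entrance precedes every exit.

Let $i$ be an exit and $j$ an entrance, belonging to two segments of the same type. If $i'$ is the row paired with $j$, then
$$
\phi_i+\phi_j\ge\phi_{i'}+\phi_j-\gamma/2=\xi_{i'j}-\gamma/2\ge-\gamma/2 .
$$
So (18) applies to the edge $(i,j)$.

For distinct segments $P,P'$ of the same type, write $P\to P'$ if some exit of $P$ and some entrance of $P'$ are joined by an edge with $\bar\xi\le\gamma$. Call $P$ a *sink* if some exit has $\bar\theta\le\gamma$, and a *source* if some entrance has $\bar\theta\le\gamma$. Given $\mathcal G$, all these events are independent, because they involve disjoint sets of costs. By (18), an arrow has probability at least $p_1$, and a segment is a sink, or a source, with probability at least $p_0$, where
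$$
p_1=c\,l^2\gamma^d/n,\qquad p_0=l\epsilon\gamma/(8\Theta).
$$

Call a type *common* if at least $N_0/(2\kappa)$ segments have it. At most $N_0/2$ segments have a type that is not common. So at least $N_0/2$ paths have both of their segments of common type.

Let $P$ be a segment of common type. Among the other segments of that type, choose two disjoint groups of size $N_1=\lfloor N_0/(5\kappa)\rfloor$, which is of order $n$. Whp the first group contains at least $N_1p_0/2$ sinks. Then whp at least $\frac14N_1\min(1,p_1N_1p_0/2)$ members of the second group have an arrow to one of these sinks. With $D=p_1N_1$, it follows that a sequence $P\to P'\to P''$ ending at a sink exists with probability at least
$$
1-\exp\big(-\tfrac14\min(D,\ D^2p_0/2)\big)-o(1).
$$
For an exponent $b_0$ depending only on $d$,
$$
D\ge\delta^{b_0}\Lambda,\qquad D^2p_0\ge\delta^{b_0}\Lambda^3\epsilon\ge\delta^{b_0}\epsilon^{-1/5}.
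$$
So the probability exceeds $0.9$ when $B>5b_0$ and $\delta$ is small. The same holds for a sequence $P''\to P'\to P$ starting at a source.

Now take a path whose two segments have common types. With probability at least $0.8$, its first third is reached from a source in two arrows, and its last third reaches a sink in two arrows. We then obtain a walk from a column with $\bar\theta\le\gamma$ to a row with $\bar\theta\le\gamma$. It follows open paths forwards and makes four jumps, each from a row to a column along an edge with $\bar\xi\le\gamma$.

Modify $(X^\circ,z^\circ)$ along this walk as follows:

- Add $h/2$ to the slacks at its two ends.
- Add $h/2$ to the edge of every step from a row to a column.
- Subtract $h/2$ from the edge of every step from a column to a row.

The constraints of (14) are preserved. Each edge is decreased at most twice, and only if $X_e^\circ\ge h$, so the new point is feasible. Its excess is at most $6\gamma\cdot h/2=3\gamma h$. Each edge inside the middle third of the chosen path is traversed exactly once, so these $\Lambda-1$ edges are soft.

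Consequently, on $\mathcal O$,
$$
\mathbb E[\#\{\text{soft edges}\}\mid\mathcal G]\ge0.4\,N_0(\Lambda-1)\ge c\,\delta n .
$$
Together with (19), this gives $\limsup\mathbb P(\mathcal O)\le A\delta^2\le\delta$.

**End of the proof.** Outside $\mathcal O$ and an event of vanishing probability, Section A.3 and (15) show that every $\epsilon$-optimal $X$ satisfies $\|X-X^\circ\|_1\le\delta n+9\epsilon n$. This applies to $X^*$ as well. The triangle inequality gives $\|X-X^*\|_1\le3\delta n$. ∎
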